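# Sharper Lower Bounds for the Risk in Estimating the Value of a Lipschitz Density

Claude

*Autonomous unpublished manuscript*

The value $f(0)$ is to be estimated under squared error loss when, on an interval $[-w,w]$, the density $f$ is bounded by $a$ and has Lipschitz constant $b$. Suppose that $\int_{-w}^{w}(a-b|x|)^+dx<1$, as is true whenever $2aw\le 1$. It is shown that the minimax risk is then asymptotically at least $.92$ times the maximum risk of the optimal triangular kernel estimator. The earlier constants were $.69$ (Brown and Farrell 1990) and $.85$ (Donoho and Liu 1991). The new bound is the limit of an explicit inequality valid for all $n$ beyond an explicit threshold, and a companion inequality holds for every $n$. A second result needs no condition on $a$, $b$, $w$, or $n$: some estimator $n^{-1}\sum k(X_i)$, with $k$ not required to integrate to 1, has maximum risk at most $2.225$ times the minimax risk. This holds for any affine functional with finite minimax risk on any convex class of densities. In that generality the earlier factor was about $7.02$, and no factor below $1.49$ is possible.

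KEY WORDS: Bayes risk; Density estimation; Kernel estimator; Minimax risk.

## 1. INTRODUCTION

### 1.1 Overview

How much can be gained by abandoning kernel estimators when a Lipschitz density is estimated at a point? Brown and Farrell (1990) approached this question through a lower bound on the minimax risk, obtained by numerically solving a differential equation derived from the Cramér–Rao inequality. They measured risk in units of $(a^2b^2/3n^2)^{1/3}$, the asymptotic maximum risk of the best kernel estimator. Their tabulated bounds lie between $.21$ and $.33$ at $n=30$ and tend to $.69$. For those cases they concluded that the kernel estimator is within a factor of 3 of the bound.

This article improves both the bound and the comparison. Under the condition on $a,b,w$ given in the abstract, Theorem 2.1 provides an explicit bound for every $n$, and Theorem 2.2 provides one for larger $n$ that tends to $.92$. Table 1 contains numerical values. Theorem 2.3 shows that, for all $n,a,b,w$, a kernel estimator is within a factor of $2.225$ of minimax, provided that the kernel need not integrate to 1.

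Neither constant is claimed to be best possible. In particular, the exact asymptotic value of the minimax risk is not determined here.

### 1.2 Asymptotic Results

Sacks and Ylvisaker (1981) identified the asymptotically optimal kernel. Sacks and Strawderman (1982) showed, in a closely related problem, that nonlinear estimators can do somewhat better. The best earlier limit on the improvement appears to be that of Donoho and Liu (1991). Their hardest linear subfamily method, combined with the bounded normal mean calculations of Casella and Strawderman (1981), gives the constant $.85$ in the present problem (see Brown and Farrell 1990, sec. 1.2). Thus the asymptotic excess risk of the kernel estimator was known to be at most 18%. Theorem 2.2 reduces this to 8.7%.

Information inequalities for related regression problems were developed by Brown and Low (1991) and, recently, by Young (2026). Those bounds also rest on one-parameter subfamilies.

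### 1.3 Two-Parameter Subfamilies

No analysis of a line segment of densities can improve on the hardest linear subfamily, so a larger family is needed. The following observation suggests one. The bias of the triangular kernel is largest when $f$, on the support of the kernel, is an upright or inverted tent plus an *arbitrary* constant. In the hardest linear subfamily that constant is known, and a nonlinear estimator profits from knowing it.

The prior used here places a tent of random sign on a plateau of random height. When the height is normal, the Bayes risk in white noise splits exactly into a linear part and a two-point part. The height must be truncated to respect the Lipschitz condition, but the cost of doing so is small.

### 1.4 Finite-Sample Comparisons

Gaussian Bayes risks are carried over to finite samples by Theorem A.1, which replaces the observations one at a time. It is a version of the fact that the "less noisy" ordering of Körner and Marton (1977) is preserved under products. See Makur and Polyanskiy (2018) for the chi-square form of that ordering. No novelty is claimed for this device.

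For a linear functional on a convex class in Gaussian noise, affine estimators are within a factor of $1.25$ of minimax (Donoho 1994; Donoho, Liu, and MacGibbon 1990). Outside Gaussian models, Juditsky and Nemirovski (2009) used convex duality to obtain nonasymptotic comparisons for confidence intervals. Polyanskiy and Wu (2021, theorem 1) treated squared error loss for independent sampling. Under compactness and continuity assumptions they obtained the factor $(1+\sqrt e)^2\approx7.02$.

The idea of extracting a difficult pair of distributions from the optimal affine estimator is taken from these works. In Theorem 2.3 it is applied to the exact mean squared error. The resulting pair is close in both directions, which permits a comparison with a normal two-point problem.

## 2. MAIN RESULTS

### 2.1 Constraints

Fix $a,b,w>0$. Let $\mathfrak F$ be the class of probability densities on the line such that

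$$f(x)\le a,\qquad |f(x)-f(y)|\le b|x-y|\qquad\text{for } x,y\in[-w,w]. \tag{2.1}$$

Brown and Farrell took $w=1/8$. For a sample $X_1,\dots,X_n$ from $f$, put

$$R_n=\inf_\delta\sup_{f\in\mathfrak F}E_f(\delta-f(0))^2,\qquad \sigma_n=\Big(\frac{ab}{n}\Big)^{1/3},\qquad \rho_n=\frac{3^{1/3}R_n}{\sigma_n^2},$$

where the infimum is over all estimators. Thus $\rho_n$ is the minimax risk in the units of Section 1.1. Sections 2.2–2.4 assume that

$$m=1-\int_{-w}^{w}(a-b|x|)^+dx>0. \tag{2.2}$$

This says that $f(0)=a$ is possible without placing all the mass in $[-w,w]$. For $w=1/8$ it holds whenever $a\le4$.

Let $\varepsilon=\pm1$ with equal probabilities, and let $L$ be $N(\varepsilon\gamma,\gamma)$ given $\varepsilon$. The Bayes risk for estimating $\varepsilon$ from $L$ is

$$r(\gamma)=E(\varepsilon-\tanh L)^2=e^{-\gamma/2}\int\frac{e^{-x^2/2\gamma}}{\sqrt{2\pi\gamma}\,\cosh x}\,dx .$$

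It is decreasing in $\gamma$. Two numerical values are needed:

$$r(3/4)>.538,\qquad r(1)>.4495. \tag{2.3}$$

To verify them, apply the trapezoidal rule on the grid $\frac12\mathbf Z$, which gives $.53807$ and $.44960$. For $\gamma\ge3/4$ the integrand is analytic on $|\operatorname{Im}x|\le1$. Its absolute integral along each horizontal line in that strip is at most $e^{2/3}/\cos1<3.7$. By Poisson summation, the error of the rule is therefore less than $7.4/(e^{4\pi}-1)<.00003$.

### 2.2 The Lower Bound

For $0<t<a/2$ define

$$\ell=\ell(t)=\min(t/b,\,w),\qquad \lambda=\lambda(t)=\frac{(a-2t)\,m}{m+2a\ell}. \tag{2.4}$$

Let $\mathfrak G_t$ be the set of functions $g$ on $[-\ell,\ell]$ that have Lipschitz constant at most $b$ and satisfy $|g(x)|\le t-b|x|$. Write $dW$ for standard white noise.

**Lemma 2.1.** Assume (2.2). For every $n$, every $0<t<a/2$, and every prior on $\mathfrak G_t$, the risk $R_n$ is at least the Bayes risk for estimating $g(0)$ from

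$$dY(x)=g(x)\,dx+(\lambda/n)^{1/2}\,dW(x),\qquad |x|\le\ell. \tag{2.5}$$

*Proof.* For $g\in\mathfrak G_t$ set

$$f_g(x)=\begin{cases}a-t+g(x),&|x|\le\ell,\\ (a-b|x|)^+,&\ell<|x|\le w,\\ m_g,&w<x<w+1,\\ 0,&\text{otherwise},\end{cases}$$

where the constant $m_g$ makes the integral equal to 1. On $[-\ell,\ell]$ we have $a-2t\le f_g(x)\le a-b|x|$. Hence $m_g\ge m$, and $f_g$ is a density. If $\ell<w$, then $b\ell=t$ and $g(\pm\ell)=0$, so the first two pieces join continuously. Thus $f_g\in\mathfrak F$, and $f_g(0)=a-t+g(0)$.

Let $k$ be a bounded function. We shall match the mean of $k(X_1)$ by a Gaussian statistic with no larger variance. After subtracting a constant, we may suppose that $\int_w^{w+1}k=0$. Then

$$\mu=E_{f_g}k(X_1)=c_k+\int_{-\ell}^{\ell}kg,$$

where $c_k$ does not depend on $g$. Put $p=\int_{-\ell}^{\ell}f_g$, so that $0<p\le2a\ell$. The interval $(w,w+1)$ contributes at least $m\mu^2$ to the variance of $k(X_1)$. Consequently

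$$\operatorname{var}_{f_g}k(X_1)\ge\int_{-\ell}^{\ell}\Big[(k-\mu)^2+\frac mp\,\mu^2\Big]f_g\ \ge\ \frac m{m+p}\int_{-\ell}^{\ell}k^2f_g\ \ge\ \lambda\int_{-\ell}^{\ell}k^2 .$$

The middle inequality follows by minimizing the bracket over $\mu$ at each $x$.

Now let $Y_1$ follow (2.5) with $n=1$. The statistic $c_k+\int k\,dY_1$ has mean $\mu$ and variance $\lambda\int_{-\ell}^{\ell}k^2$. Hence Theorem A.1 applies. The average of $n$ independent copies of $Y_1$ is sufficient for them and follows (2.5). ∎

The simplest choice of prior gives a bound suitable for small samples.

**Theorem 2.1.** Assume (2.2). For every $n\ge1$ and $0<t<a/2$,

$$R_n\ge t^2\,r(\gamma_n(t)),\qquad \gamma_n(t)=\frac{2n\,[\,t^3-(t-b\ell)^3\,]}{3b\,\lambda(t)}. \tag{2.6}$$

*Proof.* In Lemma 2.1 give probability $\frac12$ to each of the functions $g(x)=\pm(t-b|x|)$. The Bayes risk is $t^2r(n\int g^2/\lambda)$, and $n\int g^2/\lambda=\gamma_n(t)$. ∎

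*Remark 2.1.* With $t=(3/2)^{1/3}\sigma_n$ we have $\gamma_n(t)\to1$. The resulting bound on $\rho_n$ tends to $3^{1/3}(3/2)^{2/3}r(1)\approx.85$. Thus (2.6) is a finite-sample counterpart of the bound of Donoho and Liu.

### 2.3 The Asymptotic Lower Bound

The next lemma constructs the prior described in Section 1.3.

**Lemma 2.2.** There is a prior on functions $u$ having Lipschitz constant at most 1 and vanishing outside $[-4.2,4.2]$ for which the Bayes risk for estimating $u(0)$ from $dY=u\,dx+dW$ exceeds $.639$.

*Proof.* Let $h=1.177$ and $v=3/4$. Define

$$\phi(x)=(h-|x|)^+,\qquad \psi(x)=\min\{1,\ (h+3-|x|)^+/3\},\qquad u=\varepsilon\phi+Z\psi,$$

where $\varepsilon=\pm1$ with equal probabilities and $Z$ is an independent $N(0,v)$ variable. The derivatives of $\phi$ and $\psi$ are nonzero on disjoint sets. Hence $u$ has the required properties outside the event $O=\{|Z|>3\}$. The prior of the lemma is the law of $u$ given $O^c$.

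First consider the prior without conditioning. We have

$$\int\phi^2=\tfrac23h^3,\qquad\int\phi\psi=h^2,\qquad\int\psi^2=2h+2 .$$

Put

$$\tau^2=(1/v+2h+2)^{-1},\qquad d=h-h^2\tau^2,\qquad\gamma=\tfrac23h^3-h^4\tau^2 .$$

Numerically,

$$.1758<\tau^2<.1759,\qquad .9334<d<.9335,\qquad .749<\gamma<.75. \tag{2.7}$$

Write $Y_\phi=\int\phi\,dY$ and $Y_\psi=\int\psi\,dY$. The posterior density of $(\varepsilon,Z)$ is proportional to

$$\exp\{\varepsilon Y_\phi+zY_\psi-\varepsilon zh^2-z^2/(2\tau^2)\}.$$

It follows that

$$\xi=Z-\tau^2(Y_\psi-\varepsilon h^2)$$

is $N(0,\tau^2)$ and is independent of $(\varepsilon,Y)$. Integrating out $z$ gives $E(\varepsilon\mid Y)=\tanh L$, where $L=\int\chi\,dY$ and $\chi=\phi-h^2\tau^2\psi$. Direct calculation shows that

$$\int\chi\phi=\gamma,\qquad \int\chi\psi=\frac{h^2\tau^2}{v},\qquad\int\chi^2+v\Big(\int\chi\psi\Big)^2=\gamma .$$

Thus $L$ is $N(\varepsilon\gamma,\gamma)$ given $\varepsilon$. Since $u(0)=\varepsilon h+Z$, the error of the Bayes estimator is

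$$e=u(0)-E(u(0)\mid Y)=\xi+d(\varepsilon-\tanh L).$$

Therefore

$$Ee^2=\tau^2+d^2r(\gamma),\qquad E(e^2\mid Y)\le\tau^2+d^2. \tag{2.8}$$

It remains to account for the conditioning. Let $q=P(O\mid Y)$, which lies in $(0,1)$. The error of an arbitrary estimator has the form $e+D$, where $D$ is a function of $Y$. Minimizing over $D$ gives

$$E[(e+D)^2\,1_{O^c}\mid Y]\ge E[e^2\,1_{O^c}\mid Y]-\frac{(E[e\,1_{O^c}\mid Y])^2}{1-q}.$$

Because $E(e\mid Y)=0$, the last numerator is a squared conditional covariance. By (2.8) it is at most $q(1-q)(\tau^2+d^2)$. Take expectations and use $P(O^c)\le1$. The Bayes risk $B$ of the conditioned prior then satisfies

$$B\ge\tau^2+d^2r(\gamma)-P(O)\,\{E(e^2\mid O)+\tau^2+d^2\}. \tag{2.9}$$

The event $O$ is $\{Z^2/v>12\}$. At $x>0$, the ratio of the standard normal upper tail to the density lies between $x/(1+x^2)$ and $1/x$. These bounds yield

$$P(O)<.00058,\qquad E(Z^2\mid O)\le14v .$$

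Substituting for $Y_\psi$ in the definition of $\xi$ gives $\xi=\tau^2Z/v-\tau^2\int\psi\,dW$. Hence

$$E(\xi^2\mid O)\le14\tau^4/v+\tau^2<.76 .$$

Since $|e|\le|\xi|+2d$, the expression in braces in (2.9) is less than $(\sqrt{.76}+1.867)^2+1.048<8.6$. By (2.3) and (2.7),

$$B>.1758+(.8712)(.538)-(.00058)(8.6)>.639. \qquad ∎$$

**Theorem 2.2.** Assume (2.2). If $n$ is large enough that $8.4\,\sigma_n<a$ and $4.2\,\sigma_n\le bw$, then

$$\rho_n\ \ge\ .92\left[\frac{1-8.4\,\sigma_n/a}{1+8.4\,a\sigma_n/(bm)}\right]^{2/3}. \tag{2.10}$$

In particular, $\liminf_{n\to\infty}\rho_n\ge.92$.

*Proof.* Take $t=4.2\,\sigma_n$. Then $t<a/2$ and $\ell=t/b$, and the bracket in (2.10) equals $\lambda/a$. Put $\sigma=(b\lambda/n)^{1/3}$, so that $\sigma\le\sigma_n$. With $u$ drawn from the prior of Lemma 2.2, let

$$g(x)=\sigma u(bx/\sigma).$$

This function has Lipschitz constant at most $b$ and vanishes for $|x|\ge\ell$. It therefore belongs to $\mathfrak G_t$.

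Since $n\sigma^3/(b\lambda)=1$, a change of scale turns (2.5) into the model of Lemma 2.2. Lemma 2.1 now gives

$$R_n\ge.639\,\sigma^2=.639\,(\lambda/a)^{2/3}\sigma_n^2 .$$

Finally, $3^{1/3}(.639)>.92$. ∎

### 2.4 Kernel Estimators: Asymptotic Theory

The asymptotically optimal kernel estimator of Sacks and Ylvisaker (1981) is

$$\delta_n=\frac1{n\alpha_n}\sum_{i=1}^n\Big(1-\frac{|X_i|}{\alpha_n}\Big)^+,\qquad\alpha_n=\Big(\frac{3a}{nb^2}\Big)^{1/3}.$$

If $\alpha_n\le w$, its absolute bias is at most $b\alpha_n/3$ and its variance is at most $2a/(3n\alpha_n)$. Its maximum risk is then at most $3^{-1/3}\sigma_n^2$, so that $\rho_n\le1$. Under (2.2), Theorem 2.2 therefore implies

$$\limsup_{n\to\infty}\ \frac{\sup_{f\in\mathfrak F}E_f(\delta_n-f(0))^2}{R_n}\ \le\ \frac1{.92}\ <\ 1.087 .$$

### 2.5 Kernel Estimators: Arbitrary Sample Sizes

For small $n$ the bandwidth $\alpha_n$ may exceed $w$, and shrinkage toward a constant may help. It is then natural to allow all estimators $n^{-1}\sum k(X_i)$, with no condition on $\int k$. These are the affine estimators. Write $Pk$ for the expectation of $k$ under $P$. The risk for estimating a functional $T(P)$ is

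$$A(k,P)=(Pk-T(P))^2+n^{-1}\operatorname{var}_Pk .$$

**Theorem 2.3.** Let $\mathcal P$ be a convex class of probability distributions dominated by a $\sigma$-finite measure, and let $T:\mathcal P\to\mathbf R$ be affine. Fix $n\ge1$, and suppose that the minimax squared error risk $R$ for estimating $T(P)$ from $n$ independent observations is finite. Then there is a function $k$ such that

$$\sup_{P\in\mathcal P}A(k,P)\le R/r(1)\le2.225\,R .$$

In particular, this holds for $\mathcal P=\mathfrak F$ and $T(f)=f(0)$, for all $n,a,b,w$.

*Proof.* Suppose first that $\mathcal P$ is the convex hull of $P_1,\dots,P_J$. Write its members as $P_\theta$, with $\theta$ in the simplex. On $\mathcal H=L^2(P_1+\dots+P_J)$, the function $k\mapsto\max_\theta A(k,P_\theta)$ is convex and continuous, and it tends to infinity with $\|k\|$. It therefore attains its minimum $A^*$, say at $k$. We must show that $R\ge r(1)A^*$, and may assume that $A^*>0$.

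The minimax theorem of Fan (1953) states that $\inf\max=\max\inf$ for a real function that is convex in the minimizing variable and is concave and continuous in a maximizing variable ranging over a compact convex set. Apply it to $\int A(h,P_\theta)\,\pi(d\theta)$, with $h\in\mathcal H$ and $\pi$ a probability measure on the simplex. This gives a $\pi$ such that

$$\inf_{h\in\mathcal H}E_\pi A(h,P_\theta)=A^*.$$

Hence $k$ attains this infimum, and $A(k,P_\theta)=A^*$ for $\pi$-almost all $\theta$. Define

$$s=s(\theta)=\frac{T(P_\theta)-P_\theta k}{\sqrt{A^*}} .$$

Then, almost surely,

$$|s|\le1,\qquad\operatorname{var}_\theta k=nA^*(1-s^2). \tag{2.11}$$

Differentiating $E_\pi A(\cdot,P_\theta)$ at $k$ in the direction $h$ gives

$$E_\pi[s\,P_\theta h]=\frac{E_\pi\operatorname{cov}_\theta(k,h)}{n\sqrt{A^*}},\qquad h\in\mathcal H. \tag{2.12}$$

Taking $h=1$ shows that $E_\pi s=0$. Taking $h=k$ shows that $E_\pi[sP_\theta k]=\sqrt{A^*}\,E_\pi(1-s^2)$, and hence that $E_\pi[s\,T(P_\theta)]=\sqrt{A^*}$. Therefore

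$$P_\pm=E_\pi[(1\pm s)P_\theta]$$

belong to $\mathcal P$, and

$$T(P_+)-T(P_-)=2\sqrt{A^*}. \tag{2.13}$$

Put $\Delta h=(P_+h-P_-h)/2=E_\pi[sP_\theta h]$. By (2.11), (2.12), and two applications of the Cauchy–Schwarz inequality, for either choice of sign,

$$\begin{aligned}n(\Delta h)^2&\le\Big(E_\pi\sqrt{(1-s^2)\operatorname{var}_\theta h}\Big)^2\\&\le E_\pi[1\mp s]\;E_\pi[(1\pm s)\operatorname{var}_\theta h]\ \le\ \operatorname{var}_{P_\pm}h .\end{aligned} \tag{2.14}$$

The last step uses $E_\pi s=0$ and the fact that the variance of a mixture is at least the mixture of the variances.

Now compare an observation from $P_\varepsilon$, $\varepsilon=\pm1$, with an observation $Y$ from $N(\varepsilon,n)$. The statistic $(P_+h+P_-h)/2+(\Delta h)Y$ has mean $P_\varepsilon h$. By (2.14), its variance is at most $\operatorname{var}_{P_\varepsilon}h$. The average of $n$ copies of $Y$ is sufficient and is $N(\varepsilon,1)$. Theorem A.1 and (2.13) thus give $R\ge r(1)A^*$.

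For general $\mathcal P$, consider the sets

$$K_P=\{h\in L^2(P):A(h,P)\le R/r(1)\}.$$

Each is closed, bounded, and convex, hence weakly compact. For every finite $F\subset\mathcal P$, the minimax risk over the convex hull of $F$ is at most $R$. The first part of the proof therefore supplies a function $k_F$ lying in $K_P$ for all $P\in F$. Choose an ultrafilter on the finite subsets of $\mathcal P$ that contains $\{F:P\in F\}$ for every $P$. Along it, $k_F$ converges weakly in each $L^2(P)$ to some $k_P\in K_P$.

If $Q=(P+P')/2$, then $dP/dQ\le2$, so weak convergence in $L^2(Q)$ implies weak convergence in $L^2(P)$. Hence $k_P=k_Q$ almost surely under $P$, and likewise for $P'$. Thus $k_P$ and $k_{P'}$ agree almost everywhere on the set where both densities are positive. By $\sigma$-finiteness, there are countably many members of $\mathcal P$ whose positivity sets cover that of any other member, up to a null set. Piecing together their functions $k_P$ gives one measurable $k$ that equals $k_P$ almost surely under each $P$. ∎

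*Remark 2.2.* The Gaussian factor $1.25$ fails in the generality of Theorem 2.3. Let $X$ take the values $\pm1$ with probabilities $\eta(1\pm\theta)/2$ and the value 0 otherwise. Here $\eta=6/n<1$, $|\theta|\le1$, and $T=\theta$.

By symmetry and convexity, it suffices to consider affine estimators with $k(x)=cx$. At $\theta=1$ their risk is

$$(c\eta-1)^2+c^2\eta(1-\eta)/n\ \ge\ (1-\eta)/(7-\eta),$$

and the right side tends to $1/7$.

On the other hand, let $N$ count the nonzero observations. Use the estimator $\sum X_i/(N+\sqrt N)$ of Hodges and Lehmann (1950), taken to be 0 if $N=0$. Its conditional risk given $N$ is at most $(1+\sqrt N)^{-2}$. The expectation of this bound tends to

$$\sum_{j\ge0}\frac{e^{-6}\,6^j}{j!\,(1+\sqrt j)^2}<.0958 .$$

The best factor in Theorem 2.3 therefore lies between $1.49$ and $2.225$.

### 2.6 Description of the Table

Table 1 takes $w=1/8$. For $n\le10^5$, the listed value of $t$ satisfies $\gamma_n(t)\le3/4$, and the new bound is $3^{1/3}(.538)\,t^2/\sigma_n^2$, from Theorem 2.1. The last two columns come from (2.10). All new bounds are rounded down. The rows marked BF reproduce the lower bounds of Brown and Farrell (1990).

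*Table 1. Lower Bounds for $\rho_n$*

| $a$ | $b$ | | $n=30$ | $100$ | $10^3$ | $10^4$ | $10^5$ | $10^7$ | $10^9$ |
|---|---|---|---|---|---|---|---|---|---|
| ½ | ½ | new | **.46** | **.54** | **.64** | **.74** | **.79** | **.87** | **.90** |
| | | BF | .31 | .35 | .44 | .56 | .63 | .68 | .69 |
| | | $t$ | .157 | .1138 | .0575 | .02858 | .0137 | | |
| 1 | ½ | new | **.63** | **.63** | **.62** | **.71** | **.77** | **.85** | **.90** |
| | | BF | .21 | .31 | .47 | .56 | .63 | .68 | .69 |
| | | $t$ | .231 | .1545 | .0713 | .0353 | .01706 | | |
| 1 | 1 | new | **.47** | **.52** | **.63** | **.72** | **.78** | **.86** | **.90** |
| | | BF | .33 | .39 | .48 | .57 | .63 | .68 | .69 |
| | | $t$ | .252 | .177 | .0905 | .045 | .02165 | | |
| 1 | 2 | new | **.39** | **.48** | **.64** | **.73** | **.78** | **.87** | **.90** |
| | | BF | .31 | .35 | .44 | .56 | .63 | .68 | .69 |
| | | $t$ | .288 | .215 | .1147 | .057 | .0273 | | |

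In every case with $n\ge10^4$ we have $\alpha_n\le w$, so the entries may be compared with the upper bound $\rho_n\le1$. For smaller $n$, Theorem 2.3 still applies.

The kernel risks tabulated by Brown and Farrell are maxima over their one-parameter subfamily only, and they need not bound $\rho_n$ from above. For example, at $(a,b,n)=(1,\frac12,30)$ their kernel entry is $.38$, whereas Table 1 shows that $\rho_n\ge.63$.

## APPENDIX: A COMPARISON OF BAYES RISKS

**Theorem A.1.** Let $X$ and $Y$ be observations from two experiments with the same standard Borel parameter space, and let $T(\theta)$ be bounded and measurable. Suppose that for every bounded measurable $k$ there is a statistic $\tilde k(Y)$ such that, for all $\theta$,

$$E_\theta\tilde k(Y)=E_\theta k(X),\qquad\operatorname{var}_\theta\tilde k(Y)\le\operatorname{var}_\theta k(X). \tag{A.1}$$

Then, for every prior and every $n$, the Bayes squared error risk for estimating $T$ from $n$ independent copies of $X$ is at least that from $n$ independent copies of $Y$.

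*Proof.* Let $n=1$. The Bayes estimator $k(X)$ is bounded. By (A.1), the risk of $\tilde k(Y)$ is no larger at any $\theta$. This proves the assertion for one observation and every prior.

For general $n$, let $X_1,\dots,X_n,Y_1,\dots,Y_n$ be independent given $\theta$, and put

$$V_i=(Y_1,\dots,Y_{i-1},X_{i+1},\dots,X_n).$$

Conditionally on $V_i$, each of $X_i$ and $Y_i$ is a single observation from its original experiment, and the prior is replaced by the conditional law of $\theta$. Apply the case $n=1$ to that law and take expectations. This gives

$$E\operatorname{var}(T\mid V_i,X_i)\ \ge\ E\operatorname{var}(T\mid V_i,Y_i).$$

For $i<n$, the right side for index $i$ is the left side for index $i+1$. Chaining these inequalities over $i=1,\dots,n$ proves the theorem. ∎

## REFERENCES

Brown, L. D., and Farrell, R. H. (1990), "A Lower Bound for the Risk in Estimating the Value of a Probability Density," *Journal of the American Statistical Association*, 85, 1147–1153.

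Brown, L. D., and Low, M. G. (1991), "Information Inequality Bounds on the Minimax Risk (With an Application to Nonparametric Regression)," *The Annals of Statistics*, 19, 329–337.

Casella, G., and Strawderman, W. E. (1981), "Estimating a Bounded Normal Mean," *The Annals of Statistics*, 9, 870–878.

Donoho, D. L. (1994), "Statistical Estimation and Optimal Recovery," *The Annals of Statistics*, 22, 238–270.

Donoho, D. L., and Liu, R. C. (1991), "Geometrizing Rates of Convergence, III," *The Annals of Statistics*, 19, 668–701.

Donoho, D. L., Liu, R. C., and MacGibbon, B. (1990), "Minimax Risk Over Hyperrectangles, and Implications," *The Annals of Statistics*, 18, 1416–1437.

Fan, K. (1953), "Minimax Theorems," *Proceedings of the National Academy of Sciences*, 39, 42–47.

Hodges, J. L., Jr., and Lehmann, E. L. (1950), "Some Problems in Minimax Point Estimation," *Annals of Mathematical Statistics*, 21, 182–197.

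Juditsky, A. B., and Nemirovski, A. S. (2009), "Nonparametric Estimation by Convex Programming," *The Annals of Statistics*, 37, 2278–2300.

Körner, J., and Marton, K. (1977), "Comparison of Two Noisy Channels," in *Topics in Information Theory*, Amsterdam: North-Holland, pp. 411–423.

Makur, A., and Polyanskiy, Y. (2018), "Comparison of Channels: Criteria for Domination by a Symmetric Channel," *IEEE Transactions on Information Theory*, 64, 5704–5725.

Polyanskiy, Y., and Wu, Y. (2021), "Dualizing Le Cam's Method for Functional Estimation, With Applications to Estimating the Unseens," arXiv:1902.05616.

Sacks, J., and Strawderman, W. (1982), "Improvements on Linear Minimax Estimates," in *Statistical Decision Theory and Related Topics III* (vol. 2), eds. S. S. Gupta and J. O. Berger, pp. 287–304.

Sacks, J., and Ylvisaker, D. (1981), "Asymptotically Optimum Kernels for Density Estimation at a Point," *The Annals of Statistics*, 9, 334–346.

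Young, E. H. (2026), "The Augmented van Trees Inequality," arXiv:2603.04686.
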